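# Learning Partially Observable Markov Games against Adversaries Is Almost as Easy as against Known Opponents

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which classes of Partially Observable Markov Games (POMGs) can be learned against an adversarial opponent when the learner watches a replay of each episode. The opponent may know the game and secretly change her policy in every episode. We prove that, for **every** model class $\Theta$, these powers raise the regret against the maximin value by a factor of at most $\tilde O(\sqrt{\log|\Theta|})$ over the single-agent problem in which she announces one fixed policy in advance. The comparison holds at every rate from $\sqrt K$ upward, where $K$ is the number of episodes. The factor is tight up to logarithms in $K$, and the statement is false without replays.

We then study overcomplete games in which the state is revealed no matter how the opponent plays. Against opponents with $D$ memory states, the optimal regret is $\min\{K,D^{1/3}K^{2/3}\}$, up to polynomial factors in the game parameters and $\log K$. Unrestricted opponents can therefore make these games exponentially hard. Polynomial regret returns when one state estimator works for all behaviors of the opponent.

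## 1 Introduction

This paper studies a learner that repeatedly plays an unknown POMG against an opponent it does not control, and aims to earn the maximin value. After each episode it sees the observations and actions of both players. It never sees the hidden states or the opponent's policy.

Liu, Szepesvári and Jin (2022), henceforth LSJ, introduced this game-replay setting. They obtained $\sqrt K$ regret when a single joint observation weakly reveals the state. They also proved an exponential lower bound when two observations are needed. These results leave the boundary of learnability undetermined. In particular, they give no guarantee against adversaries in overcomplete games, which have more states than observations.

The opponent in the lower bound of LSJ merely repeats one known action, so their hard instance is a hard single-agent problem. An opponent who knows the game and reacts to the learner could plausibly do much more damage. This leads to the question:

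> **Which classes of POMGs can be learned against adversarial opponents, and at what rate?**

We show that a hard single-agent problem is the only possible obstruction. A class of tabular POMGs admits polynomial regret against adversaries if and only if it does so against every fixed, announced opponent. Every regret exponent in $[1/2,1)$ is preserved (Theorem 1 and Corollary 2). No revealing or rank condition is assumed, and one algorithm serves all classes.

In the hard instance of LSJ, the opponent withholds the action that would reveal the state. The natural repair is to require that the state be revealed whatever she does. We prove that this is not enough (Theorem 5): she can still block learning by remembering the learner's actions. Theorem 6 matches this lower bound in both the number of episodes and the size of her memory. It also gives a condition under which her memory does not matter.

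All results concern sample efficiency. The algorithm solves optimization problems of exponential size.

### 1.1 Technical novelty

- A replay is the transcript of a conversation between the environment and the players, so its probability factorizes. We deduce that an opponent cannot use her knowledge of the game without disclosing it (Lemma 7). The inequality behind this is the Pythagorean lemma of Bar-Yossef et al. (2004) from communication complexity.
- We turn arbitrary single-agent learners into one policy that balances regret and information, without changing the regret exponent (Lemma 9). Stopping rules handle the fact that regret against the maximin value can be negative.
- The lower bound uses a combination lock that quizzes the opponent about the learner's past moves. Whatever she answers, all positions of the lock but one can trigger an alarm. Truthful answers make the silent position the actual one.

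### 1.2 Related works

**Adversarial opponents.** Qiu et al. (2023) give sufficient conditions for low regret in POMGs with function approximation. Arora (2026) studies policy regret against structured opponents. Liu et al. (2026) treat observed states with hidden opponent actions. These works do not give a necessary and sufficient condition on the model class.

**General decision making.** Our algorithm is an instance of exploration by optimization (Lattimore and György, 2021; Foster et al., 2022). Chen and Rakhlin (2025) and Appel and Kosoy (2025) bound regret against constrained adversaries by decision-estimation coefficients. In a game, those coefficients range over opponents that depend on the unknown model. Our contribution is that replays remove this dependence. Lemma 9 is related to the comparisons between constrained and offset coefficients in Foster et al. (2023) and Chen et al. (2024).

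**Incomplete information.** The principle that an informed player reveals what she uses is due to Aumann and Maschler (1995). Feldman et al. (2010) exploit it in symmetric games with unobserved payoffs. In our setting the learner must also explore, and it sees the opponent's policy along only one path.

**Revealing POMDPs.** The proof of Theorem 6 adapts the operator and decoupling arguments of Liu et al. (2023) and Chen, Bai and Mei (2023). Chen et al. (2023) discovered the $K^{2/3}$ barrier for multi-step revealing models, and Theorem 5 borrows their idea of a costly revealing action. Jajoo (2026) and Luo et al. (2026) show that a logging policy with memory can obstruct off-policy evaluation.

## 2 Preliminary

We use the two-player version of the model of LSJ, with horizon $H$, $S$ states, $A$ joint actions and $O$ joint observations. A model $\theta$ consists of an initial distribution, transition kernels $\mathbb T_h$ and emission kernels $\mathbb O_h$. At step $h$, a joint observation $o_h\sim\mathbb O_h(\cdot\mid s_h)$ is drawn, and each player sees only their own component. The players then choose a joint action $a_h$, and $s_{h+1}\sim\mathbb T_h(\cdot\mid s_h,a_h)$.

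The *replay* is $\tau=(o_1,a_1,\dots,o_H,a_H)$. The learner's total reward is a known function $r(\tau)$, normalized to lie in $[0,1]$.

**Policy, value function.** A policy is a mixture of deterministic maps from a player's own histories to actions. We write $\pi$ for the learner's policy and $\sigma$ for the opponent's. The law of the replay is

$$\mathbb P_\theta^{\pi,\sigma}(\tau)=\pi(\tau)\,\sigma(\tau)\,p_\theta(\tau).\tag{1}$$

Here $p_\theta(\tau)$ is the probability of the observations when the actions in $\tau$ are imposed. The factor $\pi(\tau)$ is the probability that $\pi$ takes its actions in $\tau$ when shown its observations in $\tau$, and likewise for $\sigma(\tau)$. Both policy factors are linear under mixing and are also defined for prefixes of $\tau$.

Fix a nonempty set $\Sigma^{\rm det}$ of deterministic opponent policies, and let $\Sigma$ be the set of their mixtures. The opponent is *unrestricted* if $\Sigma^{\rm det}$ contains all deterministic policies. A coalition of players with shared randomness is another special case. Define

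$$V_\theta(\pi,\sigma)=\mathbb E_\theta^{\pi,\sigma}[r(\tau)],\qquad v(\theta)=\max_\pi\min_{\sigma\in\Sigma}V_\theta(\pi,\sigma).$$

### 2.1 Learning objectives

The learner knows $\Sigma$ and a class $\Theta$ containing the true model $\theta$. It sees the replay after each episode. If the policies in episode $t$ are $\pi^t$ and $\sigma^t$, its regret is

$$\mathrm{Regret}(K)=\max_{0\le k\le K}\ \sum_{t=1}^k\big(v(\theta)-V_\theta(\pi^t,\sigma^t)\big).$$

As in the guarantees of LSJ, this controls all partial sums. We compare two settings.

**Definition 1 (adversarial opponent).** An adversary chooses $\sigma^t\in\Sigma$ knowing $\theta$, the past and $\pi^t$, but not the random draw from the mixture $\pi^t$. Let $R_{\rm adv}(K)$ be the infimum of all $R$ for which some learner has $\mathrm{Regret}(K)\le R$ with probability at least $2/3$, for every $\theta\in\Theta$ and every adversary.

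**Definition 2 (known opponent).** Let $R_{\rm known}(K)$ be the same infimum when the opponent plays one arbitrary $\sigma\in\Sigma$ in all episodes, and the learner is told $\sigma$ in advance.

Clearly $R_{\rm known}\le R_{\rm adv}$. The second setting is a single-agent problem. Its target $v(\theta)$ is at most the best-response value, so any regret bound for learning best responses also bounds $R_{\rm known}$.

## 3 Robustly Revealing Partially Observable Markov Games

This section defines the classes studied in Section 5. Section 4 needs none of these assumptions.

Fix a window length $m$. A *window* at step $h\le H-m+1$ is a sequence $\omega=(o_h,a_h,\dots,a_{h+m-2},o_{h+m-1})$. A *window rule* $\kappa$ determines the opponent's actions in the window from the observations she has received in it so far.

Let $\mathbb M_h^\kappa$ be the matrix whose column $s$ is the law of $\omega$ when $s_h=s$, the opponent follows $\kappa$, and the learner acts uniformly at random. A *decoder* for $\kappa$ is a matrix $\phi$ with $\phi\,\mathbb M_h^\kappa=\mathrm{Id}$ whose columns have $\ell_1$ norm at most $1/\alpha$. In other words, it is a bounded unbiased estimator of the indicator vector of $s_h$. It may depend on the model.

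**Assumption 1 (robustly revealing).** For every $h\le H-m+1$, every window rule has a decoder.

**Assumption 2 (common decoder).** For every $h\le H-m+1$, one matrix is a decoder for all window rules.

Up to factors polynomial in $S$ and $(AO)^m$, Assumption 1 says that the least singular value of every $\mathbb M_h^\kappa$ is at least $\alpha$. It strengthens the multi-step condition of LSJ and excludes their hard instance. Assumption 2 holds, for example, if the learner has a sensing action that returns a well-conditioned noisy reading of the state regardless of the opponent's action. Both assumptions allow $S>O$.

After each history that ends before step $h$, a deterministic opponent policy induces a rule for steps $h,\dots,h+m-1$. The policy has *at most $D$ modes* if at most $D$ different rules arise for each $h$. A policy with $D$ memory states has at most $D$ modes. Every policy has at most $A^{mO^m}$ modes.

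## 4 Playing against Adversarial Opponents in Arbitrary Model Classes

**Algorithm description.** Let $\Theta$ be finite. The algorithm keeps a distribution $w$ on $\Theta$. An *update rule* $q$ assigns to each replay $\tau$ a strictly positive distribution $q(\cdot\mid\tau)$ on $\Theta$. For a parameter $\eta>0$, put

$$\Phi_w(\pi,q;\theta,\sigma)=\eta\big(v(\theta)-V_\theta(\pi,\sigma)\big)+\mathbb E_\theta^{\pi,\sigma}\sqrt{\frac{w(\theta)}{q(\theta\mid\tau)}}-1.$$

This quantity is small if the learner has low regret, or if the update moves weight toward the true model.

> **Algorithm 1**
>
> Let $w^1$ be uniform on $\Theta$. For $k=1,\dots,K$:
>
> 1. Choose $(\pi^k,q^k)$ to minimize $\max_{\theta\in\Theta,\sigma\in\Sigma}\Phi_{w^k}(\pi,q;\theta,\sigma)$, up to additive error $\eta^2$.
> 2. Play $\pi^k$ and watch the replay $\tau^k$.
> 3. Set $w^{k+1}=q^k(\cdot\mid\tau^k)$.

The opponent's factor cancels from the likelihood ratios used by LSJ. Here the update rule is free to treat her moves as evidence about the game.

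**Theoretical guarantees.** Call $R:[1,K]\to[1,\infty)$ a *known-opponent rate* if $R(n)/\sqrt n$ is nondecreasing and $R(n)\ge R_{\rm known}(n)$ for all integers $n\le K$. For example, any bound $cn^\beta$ with $c\ge1$ and $\beta\ge1/2$ qualifies.

**Theorem 1 (adversaries reduce to known opponents).** *Let $\Theta$ be any finite class with known-opponent rate $R$. Let $\delta\in(0,1)$ and $L=\log_2(2K)\log(3|\Theta|/\delta)$, and suppose $K\ge L$. Run Algorithm 1 with $1/\eta=2^{18}\log_2(2K)R(K/L)$. For every $\theta\in\Theta$ and every adversary, with probability at least $1-\delta$,*

$$\mathrm{Regret}(K)\le C\,L\,R(K/L)\le C\sqrt L\,R(K),$$

*where $C$ is an absolute constant.*

When $K<L$, the final bound holds trivially. The proof uses only the factorization (1), so the numbers of states, actions and observations do not enter. For infinite tabular classes, discretization gives the following.

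**Corollary 2 (characterization).** *For any class of tabular POMGs with known-opponent rate $R$,*

$$R_{\rm known}(K)\le R_{\rm adv}(K)\le C\sqrt{H(S^2A+SO)}\,\log(2SAOHK)\,R(K).$$

*In particular, for each $\beta\in[1/2,1)$, regret $\mathrm{poly}(S,A,O,H,\log K)\,K^\beta$ is achievable against adversaries if and only if it is achievable against known opponents.*

The factor $\sqrt{\log|\Theta|}$ and the replays are both necessary. The first example below is the familiar threshold separation between batch and online learning (see Ben-David et al., 2009).

**Proposition 3.** *If $d$ divides $K$, there is a class with $|\Theta|=2^d$ such that $R_{\rm known}(n)=O(\sqrt{n\log(2K)})$ for all $n\le K$, while $R_{\rm adv}(K)=\Omega(\sqrt{dK})$.*

**Proposition 4.** *Suppose the learner sees only its own observations and actions. For every $M\ge8$, there is a class with $|\Theta|=M$ such that $R_{\rm known}(K)\le2$ and $R_{\rm adv}(K)=\Omega(\min\{K,M\})$ for all $K$.*

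## 5 Playing against Adversarial Opponents in Overcomplete Games

### 5.1 Statistical hardness for robustly revealing games

**Theorem 5.** *For all $D,K\ge2$, there is a class of POMGs satisfying Assumption 1 with $m=3$, $A=8$, $H=O(\log K)$ and $S,O,\alpha^{-1}=\mathrm{polylog}(K)$, together with a deterministic opponent policy $\sigma$ with at most $D$ modes, such that whenever $\sigma\in\Sigma$,*

$$R_{\rm adv}(K)\ge R_{\rm known}(K)\ge\tfrac1{60}\min\{K,\ D^{1/3}K^{2/3}\}.$$

Taking $D=K$ shows that an unrestricted opponent can force linear regret for $2^{\Omega(H)}$ episodes. This happens even though three steps reveal the state however she behaves.

### 5.2 Positive results

**Theorem 6.** *Let $\Theta$ be any class of POMGs satisfying Assumption 1 with parameters $m$ and $\alpha$.*

*(a) If every policy in $\Sigma^{\rm det}$ has at most $D$ modes, then*

$$R_{\rm adv}(K)\le\mathrm{poly}\big(S,(AO)^m,H,\alpha^{-1},\log K\big)\cdot D^{1/3}K^{2/3}.$$

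*(b) If all models also satisfy Assumption 2, the same bound holds against unrestricted opponents without the factor $D^{1/3}$.*

*Both bounds are attained by Algorithm 1 on a discretization of $\Theta$.*

In part (a), the opponent may draw a new policy in every episode using her knowledge of the game. Only her memory within an episode is charged. Theorem 5 shows that the exponents of $D$ and $K$ are optimal. We have not optimized the polynomial factor.

## Appendix A. Notations

For distributions $P$ and $Q$, write

$$\rho(P,Q)=\sum\sqrt{PQ},\qquad \mathsf H^2(P,Q)=1-\rho(P,Q)=\tfrac12\big\|\sqrt P-\sqrt Q\big\|_2^2.$$

We use three standard facts: $\mathsf H$ is a metric, $\rho$ is concave in each argument, and $\mathrm{TV}\le\sqrt2\,\mathsf H$. If $P$ and $P'$ are i.i.d. random distributions and $Q$ is fixed, the variance identity for the vectors $\sqrt P$ gives

$$\mathbb E\,\mathsf H^2(P,P')\le2\,\mathbb E\,\mathsf H^2(P,Q).\tag{2}$$

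For a distribution $\nu$ on a finite class $\Theta$ and independent $\theta,\theta'\sim\nu$, define

$$\mathrm{Gap}_{\nu,\sigma}(\pi)=\mathbb E\big[v(\theta)-V_\theta(\pi,\sigma)\big],\qquad \mathrm{Info}_{\nu,\sigma}(\pi)=\mathbb E\,\mathsf H^2\big(\mathbb P_\theta^{\pi,\sigma},\mathbb P_{\theta'}^{\pi,\sigma}\big).$$

By (1), the squared Hellinger distance here equals $\frac12\sum_\tau\pi(\tau)\sigma(\tau)\big(\sqrt{p_\theta(\tau)}-\sqrt{p_{\theta'}(\tau)}\big)^2$. It is therefore linear in $\pi$ and in $\sigma$, as are Gap and Info.

The class has the *$(\Delta,\gamma)$-tradeoff* if, for every $\nu$ and every $\sigma\in\Sigma$, some policy $\pi$ satisfies

$$\mathrm{Gap}_{\nu,\sigma}(\pi)\le\Delta+\gamma\,\mathrm{Info}_{\nu,\sigma}(\pi).$$

In this definition $\sigma$ is the same for all models, and $\pi$ may depend on it.

## Appendix B. Proofs for Arbitrary Model Classes

### B.1 Proof of Theorem 1

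The proof has three steps. We first replace an opponent who knows the model by one who does not. We then show that the tradeoff bounds the regret against adversaries. Finally, we derive the tradeoff from learners for known opponents.

#### Step 1

**Lemma 7.** *Fix $\nu$, $\pi$ and a policy $\sigma_\theta\in\Sigma$ for each $\theta$. With expectations over $\theta\sim\nu$, put*

$$\bar\sigma=\mathbb E\,\sigma_\theta,\qquad Q_\theta=\mathbb P_\theta^{\pi,\sigma_\theta},\qquad \bar Q=\mathbb E\,Q_\theta,\qquad I=\mathbb E\,\mathsf H^2(Q_\theta,\bar Q).$$

*Then*

$$\mathbb E\big[v(\theta)-V_\theta(\pi,\sigma_\theta)\big]\le\mathrm{Gap}_{\nu,\bar\sigma}(\pi)+2\sqrt I\qquad\text{and}\qquad\mathrm{Info}_{\nu,\bar\sigma}(\pi)\le12I.$$

*Proof.* Let $P_\theta=\mathbb P_\theta^{\pi,\bar\sigma}$, and let $\theta'$ be an independent copy of $\theta$. Suppressing the argument $\tau$,

$$\begin{aligned}
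\mathbb E\,\rho(Q_\theta,Q_{\theta'})
&=\mathbb E\sum_\tau\pi\sqrt{\sigma_\theta\sigma_{\theta'}}\sqrt{p_\theta p_{\theta'}}
\le\mathbb E\sum_\tau\pi\sqrt{\sigma_\theta\sigma_{\theta'}}\,\frac{p_\theta+p_{\theta'}}2\\
&=\mathbb E\sum_\tau\pi\sqrt{\sigma_\theta\sigma_{\theta'}}\,p_\theta
\le\mathbb E\sum_\tau\pi\sqrt{\sigma_\theta\bar\sigma}\,p_\theta
=\mathbb E\,\rho(Q_\theta,P_\theta).
\end{aligned}$$

The steps use (1), the AM–GM inequality, symmetry, and Jensen's inequality in $\theta'$. Together with (2), this gives

$$\mathbb E\,\mathsf H^2(Q_\theta,P_\theta)\le\mathbb E\,\mathsf H^2(Q_\theta,Q_{\theta'})\le2I.$$

Hence $\mathbb E\,\mathrm{TV}(Q_\theta,P_\theta)\le2\sqrt I$, which proves the first claim. For the second, (2) and the triangle inequality give

$$\mathrm{Info}_{\nu,\bar\sigma}(\pi)\le2\,\mathbb E\,\mathsf H^2(P_\theta,\bar Q)\le2\big(\sqrt{2I}+\sqrt I\big)^2\le12I.\qquad\square$$

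#### Step 2

**Lemma 8.** *Suppose $\Theta$ has the $(\Delta,\gamma)$-tradeoff with $\Delta\ge0$ and $\gamma>0$. Against any adversary, Algorithm 1 with $\eta=1/(48\gamma)$ satisfies, with probability at least $1-\delta$,*

$$\mathrm{Regret}(K)\le K(\Delta+1/\gamma)+48\gamma\log(|\Theta|/\delta).$$

*Proof.* We first show that for every $w$,

$$\inf_{\pi,q}\ \max_{\theta,\sigma}\ \Phi_w(\pi,q;\theta,\sigma)\le\eta\Delta+4\eta^2.\tag{3}$$

Since $\Phi_w$ is affine in $\sigma$, the maximum may be taken over the finite set $\Theta\times\Sigma^{\rm det}$. Given pairs $(\pi_i,q_i)$ with convex weights $\lambda_i$, define

$$\pi=\sum_i\lambda_i\pi_i,\qquad q(\cdot\mid\tau)=\sum_i\frac{\lambda_i\pi_i(\tau)}{\pi(\tau)}\,q_i(\cdot\mid\tau),$$

with $q$ arbitrary where $\pi(\tau)=0$. Convexity of $x^{-1/2}$ gives $\Phi_w(\pi,q;\cdot)\le\sum_i\lambda_i\Phi_w(\pi_i,q_i;\cdot)$. The vectors that dominate some $\Phi_w(\pi,q;\cdot)$ therefore form a convex set. By the separating hyperplane theorem, it suffices to bound $\inf_{\pi,q}\mathbb E\,\Phi_w$ for each joint distribution of $(\theta,\sigma)$.

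Fix such a distribution. Let $\nu$ be the law of $\theta$, and let $\sigma_\theta=\mathbb E[\sigma\mid\theta]$. Take the policy $\pi$ given by the tradeoff for $(\nu,\bar\sigma)$, and use the notation of Lemma 7. Let $q(\theta\mid\tau)$ approach the posterior $\nu(\theta)Q_\theta(\tau)/\bar Q(\tau)$ through strictly positive rules. The expected square-root term tends to

$$\sum_\theta\sqrt{w(\theta)\nu(\theta)}\,\rho(Q_\theta,\bar Q)\le\sqrt{\mathbb E\,\rho(Q_\theta,\bar Q)^2}\le\sqrt{1-I}\le1-\frac I2.$$

Lemma 7 now gives

$$\inf_{\pi,q}\mathbb E\,\Phi_w\le\eta\big(\Delta+12\gamma I+2\sqrt I\big)-\frac I2=\eta\Delta+2\eta\sqrt I-\frac I4\le\eta\Delta+4\eta^2.$$

This proves (3).

Let $\theta$ be the true model, and put $g_t=v(\theta)-V_\theta(\pi^t,\sigma^t)$ and $\Delta'=\Delta+5\eta$. Given the past and $\sigma^t$, the choice made by the algorithm ensures

$$\mathbb E\sqrt{w^t(\theta)/w^{t+1}(\theta)}\le1+\eta(\Delta'-g_t)\le e^{\eta(\Delta'-g_t)}.$$

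Thus

$$Z_k=\exp\Big(\eta\sum_{t\le k}(g_t-\Delta')\Big)\sqrt{w^1(\theta)/w^{k+1}(\theta)}$$

is a nonnegative supermartingale with $Z_0=1$. By Ville's inequality, $Z_k\le1/\delta$ for all $k$ with probability at least $1-\delta$. The square root is at least $|\Theta|^{-1/2}$ and $5\eta\le1/\gamma$, so taking logarithms proves the lemma. $\square$

#### Step 3

**Lemma 9.** *Let $N$ be a power of two. Suppose $R(1)\ge1$, $R(n)/\sqrt n$ is nondecreasing, and $R(n)>R_{\rm known}(n)$ for $n\le N$. Then $\Theta$ has the tradeoff with*

$$\Delta=9R(N)/N,\qquad\gamma=2^{11}\log_2(2N)R(N).$$

*Proof.* Fix $\nu$ and $\sigma$, and consider only models in the support of $\nu$. The *reference environment* draws a fresh model from $\nu$ in every episode. Its replay law and its value are

$$\bar P^\pi=\mathbb E_\nu\mathbb P_\theta^{\pi,\sigma},\qquad u(\pi)=\mathbb E_\nu V_\theta(\pi,\sigma).$$

Let $\pi^*$ maximize $u$, with value $u^*$. Put

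$$x_\theta=v(\theta)-u^*,\qquad i_\theta(\pi)=\mathsf H^2(\mathbb P_\theta^{\pi,\sigma},\bar P^\pi).$$

By (1), $i_\theta$ is linear in $\pi$. By convexity, $\mathbb E_\nu i_\theta(\pi)\le\mathrm{Info}_{\nu,\sigma}(\pi)$.

For each $n\in\{1,2,4,\dots,N\}$, take a learner that has regret at most $R(n)$ over $n$ episodes against $\sigma$, with probability at least $2/3$ in every model. Let $C_t=\sum_{s\le t}(u^*-u(\pi^s))\ge0$. Stop the learner at the first time $T$ at which $C_T>4R(n)$ or $T=n$. Write $\bar{\mathbb P}$ and $\bar{\mathbb E}$ for its run in the reference environment, and $\mathbb P_\theta$ for its run in model $\theta$. We claim that

$$x_\theta>\frac{4R(n)}n\quad\Longrightarrow\quad\bar{\mathbb E}\sum_{s\le T}i_\theta(\pi^s)\ge2^{-8}.\tag{4}$$

*The two runs can be distinguished.* In either run, the sum up to $T$ of the rewards minus their conditional means has mean zero and variance at most $n/4$. By Chebyshev's inequality, the event

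$$\mathcal E=\Big\{\sum_{s\le T}r(\tau^s)\le Tu^*-C_T+\tfrac32\sqrt n\Big\}$$

has $\bar{\mathbb P}(\mathcal E)\ge8/9$. Likewise, with $\mathbb P_\theta$-probability at least $2/3-1/9$,

$$\sum_{s\le T}r(\tau^s)\ge Tv(\theta)-R(n)-\tfrac32\sqrt n.$$

Since $R(n)\ge\sqrt n$, the two inequalities together would give $C_T+Tx_\theta\le4R(n)$. When $x_\theta>4R(n)/n$, this contradicts the stopping rule. Therefore $\mathbb P_\theta(\mathcal E)\le4/9$.

*Distinguishing them requires information.* Suppose the conclusion of (4) fails. Let $T'$ be the largest $t\le T$ with $\sum_{s\le t}i_\theta(\pi^s)\le1/16$. Whether $T'\ge s$ is decided before $\tau^s$ is drawn. Markov's inequality gives $\bar{\mathbb P}(T'<T)\le1/16$.

Consider the record consisting of the learner's random seed and its first $T'$ replays. Let $\mathcal L$ be the likelihood ratio of this record under $\mathbb P_\theta$ relative to $\bar{\mathbb P}$. By optional stopping,

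$$\bar{\mathbb E}\Big[\sqrt{\mathcal L}\Big/\prod_{s\le T'}\big(1-i_\theta(\pi^s)\big)\Big]=1.$$

The product is at least $15/16$, so $\bar{\mathbb E}\sqrt{\mathcal L}\ge15/16$. The two laws of the record are therefore within total variation $\sqrt{1/8}$. The record determines the event $\mathcal E\cap\{T'=T\}$, so

$$\mathbb P_\theta(\mathcal E)\ge\tfrac89-\tfrac1{16}-\sqrt{1/8}>\tfrac49.$$

This contradiction proves (4).

*Combining the scales.* For each $n$, let $\mu_n=\bar{\mathbb E}\sum_{s\le T}\pi^s$. This is an unnormalized mixture of policies with mass at most $n$. Its total shortfall from $u^*$ is $\bar{\mathbb E}C_T\le4R(n)+1\le5R(n)$.

There are $\ell=\log_2(2N)$ scales. Set

$$\lambda_n=\frac{R(n)}{n\,\ell\,R(N)}.$$

Then $\sum_n\lambda_n\mu_n$ has mass at most one. Define $\pi$ by giving the remaining mass to $\pi^*$. Since $R(n)^2/n$ is nondecreasing,

$$u^*-u(\pi)\le\sum_n5\lambda_nR(n)\le5R(N)/N.$$

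Suppose $x_\theta>4R(N)/N$, and let $n$ be the smallest scale with $x_\theta>4R(n)/n$. We have $n\ge2$ because $x_\theta\le1$. Minimality of $n$ and (4) give

$$x_\theta\le8R(n)/n=8\ell R(N)\lambda_n\le\gamma\,i_\theta(\pi).$$

Hence $x_\theta\le4R(N)/N+\gamma\,i_\theta(\pi)$ for every $\theta$. The lemma follows because $\mathrm{Gap}_{\nu,\sigma}(\pi)=\mathbb E_\nu x_\theta+u^*-u(\pi)$. $\square$

To finish the proof of Theorem 1, let $N$ be the power of two in $(K/(2L),K/L]$. Apply Lemma 9 to $2R$. The tradeoff survives increasing $\Delta$ and $\gamma$, so it holds with

$$\Delta=36LR(K/L)/K,\qquad\gamma=\frac1{48\eta}\ge2^{12}\log_2(2K)R(K/L).$$

Since $R(K/L)^2\ge K/L$, we have $K/\gamma\le LR(K/L)$. Every term in Lemma 8 is therefore $O(LR(K/L))$. Finally, $R(K/L)\le R(K)/\sqrt L$. $\square$

### B.2 Proof of Corollary 2

Partition the parameter space into cubes of side $1/(6KH(S+O))$. Choose one member of $\Theta$ from each cube that meets $\Theta$. The resulting class $\Theta'$ satisfies

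$$\log|\Theta'|=O\big(H(S^2A+SO)\log(2SAOHK)\big),$$

and $R$ is a known-opponent rate for it.

Under any policies, a model and its representative have replay laws within total variation $1/(6K)$. Fix any adversary. The two $K$-episode interactions can be coupled to agree with probability at least $5/6$, and on that event their regrets differ by at most one. Apply Theorem 1 to $\Theta'$ with $\delta=1/6$. $\square$

### B.3 Proof of Proposition 3

The model is a number $\theta\in[2^d]$. The opponent publicly names $x\in[2^d]$, and the learner guesses whether $\theta\le x$. Let $g=\sqrt{d/K}/40$. The reward is Bernoulli with mean $1/2+g$ for a correct guess and $1/2-g$ otherwise. Thus $v(\theta)=1/2+g$.

Given $\sigma$, group the thresholds by $\lfloor K\sigma(x<\theta)\rfloor$ and keep one from each group. One of these at most $K+1$ rules loses at most $1/K$ per episode. After receiving reward $r$, assign reward $1-r$ to the guess that was not made, which gives it the correct distribution. Hedge over the retained rules, with the maximal Azuma inequality, gives regret $O(\sqrt{n\log(2K)})$.

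For the lower bound, draw $\theta$ uniformly. The adversary performs binary search for $\theta$ and repeats each query $K/d$ times. At the start of each phase, the correct answer is a fresh fair bit. The two answers give phase laws with KL divergence at most $9g^2K/d$. By Pinsker's inequality, each guess is wrong with probability at least $0.45$. The regret lies in $[0,2gK]$ and has mean at least $0.9gK$. It therefore exceeds $0.3gK$ with probability greater than $1/3$. $\square$

### B.4 Proof of Proposition 4

The model is $\theta\in[M]$, and both players choose an element of $[M]$. The learner earns one if it chooses $\theta$ and zero otherwise. It observes its reward, and it is also shown $\theta$ unless the opponent chose $\theta$.

Against a known $\sigma$, the learner plays a most likely action of $\sigma$ until $\theta$ is shown, and plays $\theta$ afterwards. If $\sigma(\theta)>1/2$, it has no regret. Otherwise $\theta$ is shown within two episodes with probability at least $3/4$.

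Now let the adversary always choose $\theta$, and put $k=\min\{K,\lfloor M/8\rfloor\}$. Run the learner with all rewards set to zero. In this run, some $\theta$ has $\mathbb E\sum_{t\le k}\pi^t(\theta)\le1/8$. With probability at least $5/8$, the learner never chooses this $\theta$ and the sum is at most $1/2$. On that event the real run is identical and has regret at least $k/2$. $\square$

## Appendix C. Proofs for Overcomplete Games

### C.1 Proof of Theorem 5

Let $M=2^n$ be the largest power of two that is at most $\min\{D,K\}$. Put

$$\ell=\lceil\log_2(100K)\rceil,\qquad H=\ell+1,\qquad\varepsilon=\tfrac1{10}(M/K)^{1/3}.$$

Models are indexed by a code $\theta\in\{0,1\}^\ell$.

- **States.** A state is a tuple $(e,z,j,x,f,u,c)$. Here $e\in[n]\cup\{\infty\}$ records the first wrong code bit, and $j\in[n]$ is a question. The other entries are bits: a bonus $z$, the last entered bit $x$, an alarm $f$, a flag $u$ recording that a probe was used, and a coin $c$. Initially $e=\infty$, $z=j=1$, and all other entries are zero.

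- **Actions.** At step $h$, the learner enters a bit $x_h$ and decides whether to probe. The opponent answers with a bit $y_h$. Actions at step $H$ are ignored.

- **Observations and reward.** The opponent sees $(j,x)$. The learner sees $(j,x,f,u,c)$, and also sees $e$ if $f=1$. At step $H$ it observes its only reward. This is zero if $u=1$ and is $\mathrm{Bernoulli}((1+z)/2)$ otherwise.

- **Transitions.** At step $h\le\ell$, the next state is formed as follows, with independent random draws.
  1. The question $j'$ is uniform on $[n]$, and $x'=x_h$.
  2. The alarm is $f'=1$ in exactly three cases: $h\le e\le n$; or $j<\min\{h,e\}$ and $y_h\ne\theta_j$; or $j=e<h$ and $y_h=\theta_j$.
  3. If $h\le n$ and $x_h\ne\theta_h$, then $e'$ is obtained from $e$ by exchanging the values $h$ and $\infty$. Otherwise $e'=e$.
  4. If the learner probes, then $u'=1$, $c'\sim\mathrm{Bernoulli}((1+z)/2)$ and $z'=0$.
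  5. If it does not probe, then $u'=u$, $c'=0$ and

$$z'=\begin{cases}z,&h<n,\\ z\cdot\mathbf 1\{e'=\infty\}\cdot\mathrm{Bernoulli}(\varepsilon),&h=n,\\ z\cdot\mathbf 1\{x_h=\theta_h\},&h>n.\end{cases}$$

The bonus survives to the end with probability at most $\varepsilon$. Entering $\theta$ without probing attains this against every opponent, so $v(\theta)=(1+\varepsilon)/2$.

**The games are robustly revealing.** Fix $h\le H-2$ and a window rule. The observation $o_h$ shows every coordinate except possibly $e$ and $z$. Below, $\mathbf 1_e$ denotes the indicator vector of a value $e$.

Given $o_h$ and $x_h$, the opponent's answer at step $h+1$ is a function $y(\cdot)$ of the fresh question. Let $e^*$ be the first $i\le\min\{h,n\}$ with $y(i)\ne\theta_i$, or $\infty$ if there is none. Let $e'$ be the value of $e$ at step $h+1$, and let $P(e')$ be the probability that it triggers an alarm.

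We have $P(e^*)=0$. Every other value has $P(e')\ge1/n$. Indeed, values with $h<e'\le n$ always trigger an alarm, and the rest do so on question $\min\{e',e^*\}$.

An alarm displays the next value of $e$, from which $e'$ is recovered by undoing transition 3. Output $\mathbf 1_{e^*}$ if there is no alarm at step $h+2$, and otherwise output

$$\mathbf 1_{e^*}+\frac{\mathbf 1_{e'}-\mathbf 1_{e^*}}{P(e')}.$$

This estimator has mean $\mathbf 1_{e'}$ and $\ell_1$ norm at most $2n$. Undoing transition 3 once more gives an estimator of $\mathbf 1_e$ at step $h$.

For the bonus, put $\hat z=2\cdot\mathbf 1\{\text{probe at step }h\}\,(2c_{h+1}-1)$. Under uniform actions, $(1-\hat z,\hat z)$ has mean $(1-z,z)$ and $\ell_1$ norm at most $5$. Given the state, it is independent of the first estimator. Their tensor product, together with the observed coordinates, is a decoder with $1/\alpha=10n$.

**The opponent.** Let $\sigma$ answer $x_j$ when $j<h$, and zero otherwise. It remembers at most $n$ bits, so it has at most $M\le D$ modes. Against $\sigma$, the alarm never sounds.

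**Hardness.** Let the null model be the game with $\varepsilon$ replaced by zero. Its replay law against $\sigma$ does not depend on $\theta$. For the policy $\pi^t$, define three probabilities, each of which is the same in all these models:

- $P_t$ is the probability of probing.
- $P_t(\theta)$ is the probability of entering $\theta_{1:n}$ and making the first probe after step $n$.
- $W_t(\theta)$ is the probability of entering all of $\theta$ without probing.

The regret of episode $t$ is

$$\tfrac12P_t+\tfrac\varepsilon2\big(1-W_t(\theta)\big).\tag{5}$$

Model $\theta$ differs from the null model in at most one observed coin per episode: the first probe or the final reward. The KL divergence from a fair coin to $\mathrm{Bernoulli}((1+\varepsilon)/2)$ is at most $\varepsilon^2$. The divergence in episode $t$ is therefore at most $\varepsilon^2(P_t(\theta)+W_t(\theta))$.

Stop at the first time $T$ at which $\sum_{t\le T}P_t>\varepsilon K$ or $T=K$. Let $\mathrm{KL}_\theta$ be the divergence from the stopped null run to the stopped run in model $\theta$. Over a uniform $\theta$, the average of $P_t(\theta)$ is at most $P_t/M$, and that of $W_t(\theta)$ is at most $2^{-\ell}$. By the chain rule, the average of $\mathrm{KL}_\theta+\mathbb E_{\rm null}\sum_{t\le T}W_t(\theta)$ is at most

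$$\varepsilon^2\Big(\frac{\varepsilon K+1}M+\frac1{100}\Big)+\frac1{100}\le\frac1{50}.$$

Fix a code $\theta$ for which this quantity is at most $1/50$. By the inequalities of Markov and Pinsker, $\sum_{t\le T}W_t(\theta)\le1/2$ holds in model $\theta$ with probability at least $1-0.04-0.1$. On this event, (5) gives regret at least $\varepsilon K/4$ under either stopping condition. Since $M>\min\{D,K\}/2$, the theorem follows. $\square$

### C.2 Proof of Theorem 6

As in Appendix B.2, we may assume that $\Theta$ is finite, with $\log|\Theta|$ polynomial in $S,A,O,H$ and $\log K$. By Lemma 8, it remains to prove a tradeoff against a fixed opponent. We need one lemma from linear algebra.

**Lemma 10.** *Each index $i$ in a finite set has a matrix $Y_i$ with $p$ columns and a finite list $Z_i$ of vectors in $\mathbb R^p$. Put $F(i,j)=\sum_{z\in Z_j}\|Y_iz\|_1$. For i.i.d. indices $i$ and $j$,*

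$$\mathbb E\,F(i,i)\le p^2\sqrt{\mathbb E\,F(i,j)^2}.$$

*Proof.* By John's theorem, every seminorm on $\mathbb R^p$ is within a factor $\sqrt p$ of a Euclidean seminorm. Hence there are $p\times p$ matrices $U_i$ and $W_j$ with

$$\|U_iz\|_2\le\|Y_iz\|_1\le\sqrt p\,\|U_iz\|_2,\qquad\|W_jy\|_2\le\sum_{z\in Z_j}|y\cdot z|\le\sqrt p\,\|W_jy\|_2.$$

Let $y$ range over the rows of $Y_i$ and $w$ over the rows of $W_j$. Then

$$F(i,j)\ge\sum_y\|W_jy\|_2\ge\Big(\sum_w\|Y_iw\|_1^2\Big)^{1/2}\ge\|U_iW_j^\top\|_F,$$

$$F(i,j)\le\sqrt p\sum_y\|W_jy\|_1=\sqrt p\sum_w\|Y_iw\|_1\le p^{3/2}\|U_iW_j^\top\|_F.$$

Put $\Omega=\mathbb E\,W_j^\top W_j+\xi\,\mathrm{Id}$ with $\xi>0$. We have $\|U_iW_i^\top\|_F\le\|U_i\Omega^{1/2}\|_F\,\|\Omega^{-1/2}W_i^\top\|_F$. The second factor has mean square at most $p$. The mean square of the first tends to $\mathbb E\|U_iW_j^\top\|_F^2$ as $\xi\to0$. The Cauchy–Schwarz inequality finishes the proof. $\square$

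#### Step 1: comparing two models

Fix $\sigma\in\Sigma^{\rm det}$ and models $\theta,\hat\theta$. Hats mark quantities in $\hat\theta$. We consider only histories consistent with $\sigma$.

Let $J=H-m+2$, and define checkpoints $0,\dots,J$ as follows.

- At checkpoint $0$, the history is empty and $b=1$ is a scalar.
- At checkpoint $h\in[J-1]$, the history is $\tau=(o_1,a_1,\dots,o_{h-1},a_{h-1})$. The vector $b(\tau)\in\mathbb R^S$ gives the joint probability of these observations and of $s_h$ when these actions are imposed.
- At checkpoint $J$, the history is the full replay and $b(\tau)=p_\theta(\tau)$.

A history has at most $(AO)^m$ extensions $x$ to the next checkpoint. Each satisfies $b(\tau x)=B_xb(\tau)$ for a nonnegative matrix $B_x$ that does not depend on $\tau$. The probabilities of the extensions from any state sum to one. Hence, for every vector $z$ and policy $\pi$,

$$\sum_x\pi(\tau x)\|\hat B_xz\|_1\le\pi(\tau)\|z\|_1.\tag{6}$$

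At checkpoint $h\in[J-1]$, let $\kappa=\kappa_\tau$ be the window rule that $\sigma$ follows after $\tau$, and let $\hat\phi^\kappa$ be its decoder in $\hat\theta$. Put $\Lambda(\tau)=\hat\phi^\kappa\,\mathbb M_h^\kappa$. At checkpoints $0$ and $J$, put $\Lambda=1$. Define

$$e(\tau)=\hat b(\tau)-\Lambda(\tau)b(\tau),$$

$$g(\tau x)=e(\tau x)-\hat B_xe(\tau)=\big(\hat B_x\Lambda(\tau)-\Lambda(\tau x)B_x\big)b(\tau).$$

Let $E_j$ and $F_j$ be the sums of $\pi(\tau)\|e(\tau)\|_1$ and $\pi(\tau)\|g(\tau)\|_1$ over histories at checkpoint $j$. Then $E_0=0$, and (6) gives $E_j\le E_{j-1}+F_j$. Consequently, using (6) again for the second inequality,

$$\big\|\mathbb P_{\hat\theta}^{\pi,\sigma}-\mathbb P_\theta^{\pi,\sigma}\big\|_1=E_J\le\sum_{j=1}^JF_j,\qquad F_j\le E_j+E_{j-1}.\tag{7}$$

For $h<J$, let $\pi^{[h]}$ follow $\pi$ before step $h$ and act uniformly afterwards. Let $\pi^{[J]}=\pi$. At checkpoint $h\in[J-1]$, the decoder identity gives $e(\tau)=\hat\phi^\kappa\big(\hat{\mathbb M}_h^\kappa\hat b(\tau)-\mathbb M_h^\kappa b(\tau)\big)$. The entries of $\pi(\tau)\mathbb M_h^\kappa b(\tau)$ are the probabilities of the prefixes $\tau\omega$ under $(\pi^{[h]},\sigma)$. Since $\alpha\le1$, every $j\in[J]$ satisfies

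$$E_j^2\le8\alpha^{-2}\,\mathsf H^2\Big(\mathbb P_{\hat\theta}^{\pi^{[j]},\sigma},\ \mathbb P_\theta^{\pi^{[j]},\sigma}\Big).\tag{8}$$

#### Step 2: the errors have low dimension

We split the histories $\tau x$ at each checkpoint into at most $G$ groups. Within each group, $g(\tau x)=Y_{\hat\theta}\,z(\tau x)$ for one matrix $Y_{\hat\theta}$ and vectors $z(\tau x)\in\mathbb R^p$. Neither the groups nor the vectors depend on $\hat\theta$.

In case (a), group by $x$ and the mode after $\tau$. These determine $\kappa_\tau$ and $\kappa_{\tau x}$, and hence $\Lambda(\tau)$ and $\Lambda(\tau x)$. Take $z=b(\tau)$. This gives $G=D(AO)^m$ and $p=S$.

In case (b), group by $x$ only. Identify a window rule with the indicator vector of the windows consistent with it. The matrix $\mathbb M_h^\kappa$ is linear in this vector, and the decoder does not depend on it. Thus $\Lambda(\tau)$ is linear in $\kappa_\tau$. At checkpoints $0$ and $J$, use the scalar $\kappa=1$. Take $z=(\kappa_\tau,\kappa_{\tau x})\otimes b(\tau)$. This gives $G=(AO)^m$ and $p=2S(AO)^m$.

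#### Step 3: the tradeoff

Fix $\nu$. Let $\pi_\theta$ be a maximin policy of $\theta$, and let $\bar\pi=\mathbb E_\nu\pi_\theta$. Let $\pi^{\rm exp}$ be the uniform mixture of $\bar\pi^{[1]},\dots,\bar\pi^{[J]}$.

Keep $\theta$ and $\sigma$ fixed, and write $F_j(\hat\theta,\pi)$ to show the remaining arguments. Draw $\hat\theta,\theta'\sim\nu$ independently. Apply Lemma 10 in each group, and then the Cauchy–Schwarz inequality across groups:

$$\begin{aligned}
\mathbb E\,F_j(\hat\theta,\pi_{\hat\theta})
&\le p^2\sqrt{G\,\mathbb E\,F_j(\hat\theta,\pi_{\theta'})^2}\\
&\le\frac{4p^2\sqrt{GJ}}\alpha\sqrt{\mathbb E\,\mathsf H^2\big(\mathbb P_{\hat\theta}^{\pi^{\rm exp},\sigma},\mathbb P_\theta^{\pi^{\rm exp},\sigma}\big)}.
\end{aligned}$$

The second inequality uses (7), (8) and the linearity of $\mathsf H^2$ in the learner's policy.

Put $\Gamma=4p^2\sqrt G\,J^{3/2}/\alpha$. Now average over an independent $\theta\sim\nu$. Since $\mathbb E\,v(\theta)=\mathbb E\,v(\hat\theta)$ and $v(\hat\theta)\le V_{\hat\theta}(\pi_{\hat\theta},\sigma)$, inequality (7) gives

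$$\mathrm{Gap}_{\nu,\sigma}(\bar\pi)\le\mathbb E\big[V_{\hat\theta}(\pi_{\hat\theta},\sigma)-V_\theta(\pi_{\hat\theta},\sigma)\big]\le\Gamma\sqrt{\mathrm{Info}_{\nu,\sigma}(\pi^{\rm exp})}.$$

For $\varepsilon\in(0,1]$, the policy $\pi=(1-\varepsilon)\bar\pi+\varepsilon\pi^{\rm exp}$ therefore satisfies

$$\mathrm{Gap}_{\nu,\sigma}(\pi)\le\varepsilon+\Gamma\sqrt{\mathrm{Info}_{\nu,\sigma}(\pi)/\varepsilon}\le2\varepsilon+\frac{\Gamma^2}{\varepsilon^2}\,\mathrm{Info}_{\nu,\sigma}(\pi).$$

This policy does not depend on $\sigma$, and both ends of the inequality are affine in $\sigma$. The inequality thus extends to all $\sigma\in\Sigma$, which proves the $(2\varepsilon,\Gamma^2/\varepsilon^2)$-tradeoff.

Take $\varepsilon=(\Gamma^2\log(3|\Theta|)/K)^{1/3}$ and $\delta=1/3$ in Lemma 8. This yields

$$R_{\rm adv}(K)=O\Big(\big(\Gamma^2\log(3|\Theta|)\big)^{1/3}K^{2/3}\Big).$$

If $\varepsilon>1$, this bound holds trivially. In case (a), $\Gamma^2$ is linear in $D$. In case (b), it does not involve $D$. Both parts of the theorem follow. $\square$
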